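\documentclass[a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{theo}{Theorem}
\newtheorem{definition}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\T{\mathcal{T}}
\def\cvp{\xrightarrow{\P}}
\def\le{\leqslant}
\def\ge{\geqslant}

\title{Convergence of values in optimal stopping under Aldous' criterion:
a proof by backward induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
\textbf{Abstract:} Let c\`adl\`ag processes $X^n$ converge in probability to $X$,
with natural filtrations that are included in, or converge weakly to, the
right-continuous filtration of $X$. Take a bounded continuous reward and a finite
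horizon that is not a fixed jump time of $X$. We give a short proof, by backward
induction on a finite set of dates, of the theorem of Coquet and Toldo that the
values in optimal stopping converge under Aldous' tightness criterion. Toldo's
2004 version of the theorem assumes continuity in probability of $X$ in place of
this criterion, and we show that it is false. Under its hypotheses we prove a
two-sided bound on the limits of the values, whose upper end is attained in our
counterexample.

\section{Introduction}

Fix $0<L\le T$ and a bounded continuous reward $\gamma:[0,T]\times\R\to\R$. Let
$X$ and $X^n$, $n\ge1$, be real c\`adl\`ag processes on $[0,T]$. Write $\F^X$ and
$\F^n$ for their natural filtrations, and put $\F_t=\F^X_{t+}$. The stopping
times of $\F$ and of $\F^n$ with values in $[0,L]$ form the sets $\T_L$ and
$\T^n_L$. The two optimal stopping problems have the values
$$\Gamma(L)=\sup_{\tau\in\T_L}\E[\gamma(\tau,X_\tau)],\qquad
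\Gamma_n(L)=\sup_{\tau\in\T^n_L}\E[\gamma(\tau,X^n_\tau)].$$
The question is whether $\Gamma_n(L)\to\Gamma(L)$ when $X^n$ tends to $X$ in
probability.

The main theorem of \citet[Theorem 2]{Toldo} asserts that this is so if $X$ is
continuous in probability and the filtrations $\F^n$ are included in $\F$ or
converge weakly to $\F$. \emph{That statement is false}, even when $\F^n=\F$ for
every $n$ (Proposition \ref{counter} below). In the published version,
\citet[Theorem 3]{CT} assume Aldous' tightness criterion instead of continuity
in probability. We prove the published theorem in full. We obtain it from an
inequality that holds under the hypotheses of 2004 and bounds the amount by which
their conclusion can fail.

Earlier results, due to \citet{Aldous81} and \citet{LP}, assume forms of extended
convergence. These papers, like \citet{Toldo} and \citet{CT}, extract a limit of
nearly optimal stopping times. Such a limit need not be a stopping time of $\F$,
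and most of the work goes into showing that it earns no more than $\Gamma(L)$.
Coquet and Toldo use the compactness theorem of \citet{BC} for randomized
stopping times, a result of Aldous on convergence at random times, an enlargement
of the filtration and a conditional independence argument. \citet{Dolinsky}, who
remarks that their argument seems to have gaps, gives a self-contained version of
Aldous' method under extended convergence and adapts it to Dynkin games. Two other
routes are the convergence of Snell envelopes in the Meyer--Zheng topology
\citep{MP} and, for limits with continuous paths, the transfer of stopping times
along causal couplings \citep{BBPSZ}.

Our proof takes no limit of stopping times as $n\to\infty$, so it needs none of
these tools. When stopping is allowed at finitely many dates only, the value is
built from finitely many maxima and conditional expectations. Both operations
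pass to the limit in $L^1$, provided each date avoids a countable set that is
determined by the later dates. We therefore choose the dates backwards, during
the induction. Aldous' criterion serves once, to show that waiting for the next
date costs little. The same induction yields both inequalities, under either
hypothesis on the filtrations.

The ingredients are classical. The backward recursion belongs to the theory of
\citet{Snell}, and following errors through it is standard in numerical work such
as \citet{BP}; see \citet{BBBE} for the continuity of optimal stopping in discrete
time. Stopping times of the limit process are rounded up to a subdivision in
\citet[Lemma 10]{Toldo}. The approximation by cylinder functions in Lemma
\ref{cond} follows \citet[Lemma 3]{CMS}, \citet[Lemma 7]{Toldo} and
\citet[Lemmas 3 and 4]{KP}. Our contribution is the observation that these are
enough for the whole theorem, together with the counterexample.

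Section \ref{statement} states the theorem, and Sections \ref{grid} and
\ref{ineq} prove the two inequalities. Section \ref{aldous} deals with Aldous'
criterion and contains the counterexample. Section \ref{appl} treats
discretizations and continuous limits.

\medskip

All processes are defined on one probability space. The notation $\xi^n\cvp\xi$,
for processes, refers to the Skorokhod $J_1$ topology on $\mathbb{D}([0,T])$. For
a filtration $\G$ we set $\G_{T+}=\G_T$, and for a c\`adl\`ag process $\xi$ we set
$$J(\xi)=\{t\in(0,T):\P[\xi_t\neq\xi_{t-}]>0\}.$$
The proof of the theorem uses three textbook facts.

\begin{itemize}
\item[(F1)] The set $J(\xi)$ is at most countable. If $\xi^n\cvp\xi$, then
$\xi^n_t\cvp\xi_t$ for each $t\in[0,T]\setminus J(\xi)$, and
$\sup_t|\xi^n_t|\cvp\sup_t|\xi_t|$ \citep[Sections 12 and 13]{Bill}.

\item[(F2)] For a filtration $\G$ and an event $A$, the martingale
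$\E[1_A|\G_{t+}]$ has a c\`adl\`ag version $M$, and $M_{t-}=\E[1_A|\G_{t-}]$ a.s.\
for each $t>0$ \citep[Section II.2]{RY}. Hence
$M_t=\E[1_A|\G_t]=\E[1_A|\G_{t-}]$ a.s.\ for each $t\in(0,T)\setminus J(M)$.

\item[(F3)] Let $R_1,\dots,R_m$ be bounded and adapted to
$\G_1\subset\dots\subset\G_m$. Put $V_m=R_m$ and
$V_i=\max(R_i,\E[V_{i+1}|\G_i])$. The supremum of $\E[R_\nu]$ over stopping times
$\nu$ with values in $\{1,\dots,m\}$ is $\E[V_1]$ \citep[Chapter VI]{Neveu}.
Indeed, $V$ is a supermartingale above $R$, and it is a martingale until it first
meets $R$.
\end{itemize}

\section{Statement of the result on the optimal values}
\label{statement}

Convergence of filtrations goes back to \citet{Hoover}. We use the form given by
\citet{CMS}.

\begin{definition}
For $A\in\F_T$, let $M^{n,A}$ and $M^A$ be the c\`adl\`ag martingales that
\textup{(F2)} associates with $\F^n$ and $\F$. Weak convergence of the
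filtrations, written $\F^n\xrightarrow{w}\F$, means that $M^{n,A}\cvp M^A$ for
all $A\in\F_T$.
\end{definition}

Let $D_n(\delta)$ be the set of pairs $(\sigma,\tau)$ of elements of $\T^n_L$
with $\sigma\le\tau\le\sigma+\delta$. The tightness criterion of \citet{Aldous78}
is the condition
\begin{equation}
\label{A}
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\
\sup_{(\sigma,\tau)\in D_n(\delta)}\P[|X^n_\sigma-X^n_\tau|\ge\eta]=0
\quad\text{for all }\eta>0.
\end{equation}
Put $Y_t=\gamma(t,X_t)$ and $Y^n_t=\gamma(t,X^n_t)$. We measure the expected
reward that can be lost through a short delay by
$$r_n(\delta)=\sup_{(\sigma,\tau)\in D_n(\delta)}\E[Y^n_\sigma-Y^n_\tau],
\qquad
\rho=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ r_n(\delta).$$
The limit exists because $r_n(\delta)$ is nonnegative and nondecreasing in
$\delta$.

\begin{theo}
\label{main}
Assume that $X^n\cvp X$, that $L\notin J(X)$, and that either
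\begin{itemize}
\item[\textup{(I)}] $\F^n_t\subset\F_t$ for all $n$ and $t$, or
\item[\textup{(W)}] $\F^n\xrightarrow{w}\F$.
\end{itemize}
Then
\begin{equation}
\label{bounds}
\Gamma(L)\le\liminf_{n\to\infty}\Gamma_n(L)
\le\limsup_{n\to\infty}\Gamma_n(L)\le\Gamma(L)+\rho.
\end{equation}
If moreover Aldous' criterion \eqref{A} holds, then $\rho=0$, and so
$\Gamma_n(L)\to\Gamma(L)$.
\end{theo}

\begin{rem}
By definition $T\notin J(X)$, so the case $L=T$ gives Theorem 3 of \citet{CT}
with no extra assumption. If $X$ is continuous in probability, $J(X)$ is empty.
Thus \eqref{bounds} holds under the hypotheses of Theorem 2 of \citet{Toldo}.
\end{rem}

\section{Convergence of the values on a finite subdivision}
\label{grid}

In this section and the next we work under the hypotheses of Theorem \ref{main},
without \eqref{A}. Conditions (I) and (W) enter only through the following lemma.

\begin{lemma}
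\label{cond}
For each $Z\in L^1(\F_T)$ there is a countable set $N(Z)$ such that
$$\E[Z|\F^n_t]\to\E[Z|\F_t]\quad\text{in $L^1$, for all }
t\in(0,T)\setminus N(Z).$$
\end{lemma}

\begin{proof}
Conditional expectations are contractions of $L^1$, and a countable union of
countable sets is countable. The variables $Z$ with the stated property therefore
form a closed subspace of $L^1(\F_T)$, and we may take $Z=1_A$ with $A\in\F_T$.
Write $M=M^A$.

Under (W), take $t$ outside $J(M)$ and all the $J(M^{n,A})$. By (F2) and (F1),
$\E[1_A|\F^n_t]=M^{n,A}_t\cvp M_t$. These variables are bounded by $1$, so they
converge in $L^1$.

Under (I), take $t\notin J(M)$ and $\varepsilon>0$. By (F2),
$M_t=\E[1_A|\F_{t-}]$. As $X$ is right-continuous, $\F_{t-}$ is generated by the
$X_s$ with $s<t$ and $s\notin J(X)$. Hence there are such dates $s_1,\dots,s_k$
and a bounded continuous $f$ with
$\|M_t-f(X_{s_1},\dots,X_{s_k})\|_1<\varepsilon$. The variable
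$H_n=f(X^n_{s_1},\dots,X^n_{s_k})$ is $\F^n_t$-measurable, and (F1) gives
$\|M_t-H_n\|_1<\varepsilon$ for large $n$. Since $\F^n_t\subset\F_t$,
$$\E[1_A|\F^n_t]-M_t=\E[M_t-H_n|\F^n_t]-(M_t-H_n),$$
and the $L^1$ norm of the right side is less than $2\varepsilon$ for large $n$.
\end{proof}

For a finite set $\pi\subset[0,L]$, define $\Gamma^\pi$ and $\Gamma^\pi_n$ like
$\Gamma(L)$ and $\Gamma_n(L)$, but using only stopping times with values in $\pi$.

\begin{lemma}
\label{induction}
For each $m\ge1$ there is a set $\pi=\{t_1,\dots,t_m\}$, with
$(i-1)L/m<t_i\le iL/m$ and $t_m=L$, such that $\Gamma^\pi_n\to\Gamma^\pi$.
\end{lemma}

\begin{proof}
For $i=m,\dots,1$ we construct a date $t_i$ and bounded variables $V_i$, $V^n_i$,
such that $V_i$ is $\F_{t_i}$-measurable and $V^n_i\to V_i$ in $L^1$. Start with
$t_m=L$, $V_m=Y_L$ and $V^n_m=Y^n_L$. The convergence follows from (F1), because
$L\notin J(X)$.

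Once step $i+1$ is done, choose $t_i$ in $((i-1)L/m,\,iL/m]$ outside the
countable set $J(X)\cup N(V_{i+1})$, and put
$$V_i=\max\big(Y_{t_i},\E[V_{i+1}|\F_{t_i}]\big),\qquad
V^n_i=\max\big(Y^n_{t_i},\E[V^n_{i+1}|\F^n_{t_i}]\big).$$
Then
\begin{align*}
\|V^n_i-V_i\|_1\le{}&\|Y^n_{t_i}-Y_{t_i}\|_1+\|V^n_{i+1}-V_{i+1}\|_1\\
&+\big\|\E[V_{i+1}|\F^n_{t_i}]-\E[V_{i+1}|\F_{t_i}]\big\|_1.
\end{align*}
The three terms tend to $0$, by (F1), the induction hypothesis and Lemma
\ref{cond} respectively. At the end, (F3) gives
$\Gamma^\pi_n=\E[V^n_1]\to\E[V_1]=\Gamma^\pi$.
\end{proof}

\section{Proof of the inequalities $\Gamma(L)\le\liminf\Gamma_n(L)$ and
$\limsup\Gamma_n(L)\le\Gamma(L)+\rho$}
\label{ineq}

Let $\pi_m$ be the set given by Lemma \ref{induction}. For a stopping time
$\sigma\le L$, let $\sigma_m=\min\{t\in\pi_m:t\ge\sigma\}$. Then
$\sigma\le\sigma_m\le\sigma+2L/m$. Also $\{\sigma_m\le t\}=\{\sigma\le t\}$ for
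$t\in\pi_m$, so $\sigma_m$ is a stopping time of the same filtration as $\sigma$.

For $\sigma\in\T_L$ we have
$$\liminf_n\Gamma_n(L)\ge\lim_n\Gamma^{\pi_m}_n=\Gamma^{\pi_m}
\ge\E[Y_{\sigma_m}].$$
As $m\to\infty$ the last term tends to $\E[Y_\sigma]$, because $Y$ is bounded and
right-continuous. The supremum over $\sigma$ gives the first inequality.

For $\sigma\in\T^n_L$ we have
$\E[Y^n_\sigma]\le\E[Y^n_{\sigma_m}]+r_n(2L/m)$, and therefore
$\Gamma_n(L)\le\Gamma^{\pi_m}_n+r_n(2L/m)$. Since
$\Gamma^{\pi_m}_n\to\Gamma^{\pi_m}\le\Gamma(L)$,
$$\limsup_n\Gamma_n(L)\le\Gamma(L)+\limsup_n r_n(2L/m).$$
Letting $m\to\infty$ completes the proof of \eqref{bounds}.\qed

\section{The role of Aldous' criterion}
\label{aldous}

\subsection{The criterion implies $\rho=0$}

Let $\varepsilon>0$. By (F1) there is $K$ with
$\limsup_n\P[\sup_t|X^n_t|>K]\le\varepsilon$. Choose $\eta>0$ so that, on
$[0,T]\times[-K,K]$, the function $\gamma$ changes by at most $\varepsilon$ when
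each argument changes by at most $\eta$. For $\delta\le\eta$ and
$(\sigma,\tau)\in D_n(\delta)$,
$$\E[Y^n_\sigma-Y^n_\tau]\le\varepsilon+2\|\gamma\|_\infty
\Big(\P[\sup_t|X^n_t|>K]+\P[|X^n_\sigma-X^n_\tau|\ge\eta]\Big).$$
Under \eqref{A} this gives $\rho\le(1+2\|\gamma\|_\infty)\varepsilon$. Hence
$\rho=0$, which ends the proof of Theorem \ref{main}.\qed

\subsection{Continuity in probability cannot replace the criterion}

A small move that reveals a later large one is a familiar way to make values
discontinuous; see for instance \citet[Section 1.1]{BBPSZ}. In the following
variant the two moves merge in the limit, at a random time, and the filtration
does not depend on $n$.

\begin{prop}
\label{counter}
Let $\gamma(t,x)=\max(-1,\min(x,1))$. There are c\`adl\`ag processes $X^n$ and
$X$ such that $X$ is continuous in probability, $X^n\to X$ in
$\mathbb{D}([0,T])$ at every sample point, $\F^n=\F$ for all $n$, and
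$$\Gamma(L)=0,\qquad \lim_n\Gamma_n(L)=\rho=\tfrac12.$$
Thus both \textup{(I)} and \textup{(W)} hold, the conclusion of
\citet[Theorem 2]{Toldo} fails, and the last inequality in \eqref{bounds} is an
equality.
\end{prop}

\begin{proof}
On $\Omega=(0,L/2)\times\{-1,1\}$, let the coordinates $U$ and $\xi$ be
independent and uniformly distributed. Put $h_n=L/(2n)$ and
$$X_t=\xi\,1_{\{U\le t\}},\qquad
X^n_t=\frac{\xi}{n}\,1_{\{U\le t<U+h_n\}}+\xi\,1_{\{U+h_n\le t\}}.$$
Here $Y=X$ and $Y^n=X^n$. The law of $U$ has no atom, so $X$ is continuous in
probability. Let $\lambda_n$ fix $0$ and $T$, send $U$ to $U+h_n<T$, and be affine
on $[0,U]$ and on $[U,T]$. Then $|\lambda_n(t)-t|\le h_n$ and
$|X^n_{\lambda_n(t)}-X_t|\le1/n$ for all $t$. So $X^n\to X$ in
$\mathbb{D}([0,T])$.

The identities $X_t=\operatorname{sgn}X^n_t$ and
$X^n_t=\frac1nX_t+(1-\frac1n)X_{(t-h_n)^+}$ show that $\F^n=\F^X$. The
$\sigma$-field $\F^X_t$ consists of the Borel sets whose indicator is constant on
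$\{U>t\}$. As $\{U>s\}$ increases to $\{U>t\}$ when $s\downarrow t$, this
filtration is right-continuous. Hence $\F^n=\F$.

Since $X_t=\E[\xi|\F_t]$ is a bounded martingale starting from $0$, optional
stopping gives $\Gamma(L)=0$. Now let $\tau=U$ on $\{\xi=-1\}$ and $\tau=L$ on
$\{\xi=1\}$. For $t<L$ we have $\{\tau\le t\}=\{X^n_t<0\}$, so $\tau\in\T^n_L$.
Using also $X^n_t\le1_{\{\xi=1\}}$, we get
$$\frac12-\frac1{2n}=\E[X^n_\tau]\le\Gamma_n(L)\le\frac12.$$
Finally, $X^n_s-X^n_t\le1_{\{\xi=-1\}}$ for $s\le t$, so $\rho\le1/2$, and
\eqref{bounds} gives $\rho\ge1/2$.
\end{proof}

\begin{rem}
The faulty step in \citet{Toldo} is Proposition 15, which derives \eqref{A} from
$X^n\cvp X$ and the continuity in probability of $X$. Its proof treats the
subdivision supplied by the c\`adl\`ag modulus $w'$ as deterministic, whereas it
depends on the path. In our example \eqref{A} fails for the stopping times $U$ and
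$U+h_n$.
\end{rem}

\section{Applications}
\label{appl}

We end with two situations in which the values converge and \eqref{A} need not be
assumed.

\subsection{Discretizations}

\citet[Proposition 26]{Toldo} deduces the convergence of values for discretized
processes from the statement refuted above. That application is nevertheless
correct, with the terminal value $X^n_T=X_T$.

\begin{prop}
Let $X$ be c\`adl\`ag and $L\notin J(X)$. Let $S_n$ be finite subdivisions of
$[0,T]$, containing $0$ and $T$, whose mesh tends to $0$. Put
$p_n(t)=\max\{s\in S_n:s\le t\}$ and $X^n_t=X_{p_n(t)}$. Then
$\Gamma_n(L)\to\Gamma(L)$.
\end{prop}

\begin{proof}
Condition (I) holds, and $X^n\to X$ in $\mathbb{D}([0,T])$ path by path
\citep[Section 12]{Bill}. By \eqref{bounds}, $\Gamma(L)\le\liminf\Gamma_n(L)$.

Let $\sigma\in\T^n_L$, and let $s<s'$ be consecutive points of $S_n$. The
filtration $\F^n$ is constant on $[s,s')$, so
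$\{p_n(\sigma)\le s\}=\{\sigma<s'\}\in\F^n_s\subset\F_s$. Thus
$p_n(\sigma)\in\T_L$, and consequently
$$\Gamma_n(L)\le\Gamma(L)+\E\Big[\sup_t
\big|\gamma(t,X_{p_n(t)})-\gamma(p_n(t),X_{p_n(t)})\big|\Big].$$
Each path of $X$ is bounded and $\gamma$ is uniformly continuous on compact sets.
The last expectation therefore tends to $0$ by dominated convergence.
\end{proof}

\subsection{Limits with continuous paths}

The statement of 2004 is true when the paths of $X$ are continuous, as they are in
the Black--Scholes model. The reward is still assumed bounded. For a related
result in the adapted weak topology, see \citet[Theorem 1.6]{BBPSZ}.

\begin{prop}
If $X$ has continuous paths, $X^n\cvp X$, and \textup{(I)} or \textup{(W)} holds,
then $\Gamma_n(L)\to\Gamma(L)$.
\end{prop}

\begin{proof}
Skorokhod convergence to a continuous path is uniform, so
$\sup_t|X^n_t-X_t|\cvp0$. For $(\sigma,\tau)\in D_n(\delta)$,
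$$|X^n_\sigma-X^n_\tau|\le2\sup_t|X^n_t-X_t|+\sup_{|s-t|\le\delta}|X_s-X_t|.$$
This gives \eqref{A}, and Theorem \ref{main} applies.
\end{proof}

\end{document}
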